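# Learning to sample log-concave distributions and Gaussian mixtures is hard under polynomial LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove computational lower bounds for learners that see independent samples and only have to generate one more. They need not evaluate a density, a score, or a next-token probability. Assume that learning with errors (LWE), with polynomial modulus, is hard for polynomial-size circuits. Then every efficient learner has expected total-variation error $1-T^{-\omega(1)}$ on some rotated product distribution on $\mathbb R^T$ whose negative log-density has Hessian between $0.99I$ and $1.01I$. Under the same assumption, for every fixed $\zeta>0$, mixtures of $T^\zeta$ Gaussians with a common covariance cannot be learned to error $T^{-\zeta}$. The hard targets are easy to sample from their parameters, and polynomially many examples suffice to learn them without a time bound.

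Both results follow from an unforgeability theorem. LWE is broken by any algorithm that, for every near-uniform noise law, outputs one equation with almost the same noise law and avoids an efficiently recognizable set of near-copies of its input. The reduction retrains the algorithm on its own output and eliminates one secret coordinate per generation. Under learning parity with noise (LPN), the same proof gives error $1-T^{-\omega(1)}$ from independent samples at logit rank two.

**Keywords:** distribution learning, generative models, learning with errors, Gaussian mixtures, log-concave distributions.

## 1 Introduction

A generative model is trained on examples and then asked for new ones. Nothing in this task requires it to report a probability. The standard cryptographic lower bounds for Gaussian mixtures and hidden Markov models nevertheless use a numerical interface: they evaluate the learned density or score at test points. They leave open whether a model that can only be run might be easier to learn.

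We prove lower bounds without that interface, using only polynomial hardness of LWE. The strongest one concerns distributions that are ideal for sampling algorithms. They are strongly log-concave, have condition number close to one, and have independent coordinates in a hidden orthonormal basis. No efficient learner achieves even an inverse-polynomial overlap with all of them.

The reduction cannot check a generated equation against the unknown secret, so it uses the generator as a source of data. An LWE sample is a random vector whose inner product with the secret is a noise value. Keeping only samples whose first coordinate is zero removes one secret coordinate and preserves the noise. It also discards most of the data. A generator can replace what was discarded, and after enough rounds only the noise remains.

The obstacle is that a learner with error $\varepsilon$ may need far more than $1/\varepsilon$ examples. A synthetic training set can then be almost singular with respect to a real one. The learner could, for example, mark a few outputs and fail whenever it meets a mark. We show that a hidden random lift, combined with averaging over training subsets, prevents this. Each generated vector behaves either like a fresh vector or like a sparse combination of earlier vectors, chosen without seeing anything but their noise. Both forms leave enough independence for the next generation.

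### 1.1 Results and their scope

A learner receives a list $Z$ of independent samples from $P$ and outputs one point. Let $Q_Z$ be the law of that point given $Z$, and put
$$\operatorname{err}(P)=\mathbb E_Z\,\mathrm{TV}(P,Q_Z),$$
where TV is total-variation distance. A learner is *efficient* if its circuit size is polynomial in the dimension $T$. Section 2 states the LWE and LPN assumptions. Both concern polynomial-size circuits.

Let $\mathcal L_T$ consist of the laws of $OY$, where $O$ is an orthogonal matrix and $Y_1,\dots,Y_T$ are independent, with densities proportional to $\exp(-f_j)$ and $0.99\le f_j''\le1.01$.

**Theorem 1 (Strongly log-concave targets).** *Assume LWE. For every efficient learner, every $c>0$, and all sufficiently large $T$, some $P\in\mathcal L_T$ has $\operatorname{err}(P)\ge1-T^{-c}$.*

**Theorem 2 (Gaussian mixtures).** *Assume LWE and fix $\zeta>0$. For every efficient learner and all sufficiently large $T$, some mixture $P$ of at most $T^\zeta$ Gaussians on $\mathbb R^T$ has $\operatorname{err}(P)\ge T^{-\zeta}$. Its components have collinear means and a common covariance of condition number at most $T^\zeta$.*

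In particular, no algorithm learns a sampler for Gaussian mixtures in time polynomial in the dimension, the number of components, and the reciprocals of the error and failure probability.

These obstructions are computational. Each hard target is specified, to any inverse-polynomial accuracy, by polynomially many bits. Minimum-distance selection therefore learns the hard families from polynomially many samples (Devroye and Lugosi, 2001).

Both theorems reduce to one statement about noisy linear equations. Informally, a *forger* outputs one equation with nearly the same noise law as its inputs, up to a small added noise $\kappa$. It must work for every near-uniform noise law. Its output must avoid small perturbations of combinations of two inputs, but need not be random in any other respect. Definition 6 gives the details.

**Theorem 3 (Unforgeability).** *In either setting of Section 2, let $\kappa$ be a symmetric law on $\mathbb F_q$ with $\mathbb E_{e\sim\kappa}\cos(2\pi e/q)\ge1-1/(2n)$. If polynomial-size $\kappa$-forgers exist for infinitely many $n$, then the corresponding LWE or LPN assumption is false.*

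The case $q=2$ applies to the class $\mathcal C_{T,d}$ of Mausberg (2026). Its members are fully supported laws on $\{0,1\}^T$ whose centered logits are bounded by $T$ and have rank at most $d$ at each cut.

**Corollary 4 (Logit rank two).** *Assume LPN. For every efficient learner from independent samples, every $c>0$, and all sufficiently large $T$, some $P\in\mathcal C_{T,2}$ with all next-bit probabilities in $[0.49,0.51]$ has $\operatorname{err}(P)\ge1-T^{-c}$.*

All these bounds are worst-case over the class. The learner knows neither the hidden directions nor the one-dimensional laws along them. For Gaussian mixtures we prove hardness at inverse-polynomial error only.

### 1.2 The generator question

Golowich et al. (2025) motivate query access to low-logit-rank models by the hardness of noisy parity. Mausberg (2026) learns every fixed logit rank from chosen-prefix samples and returns a standalone sampler. Section 1.3 and Appendix A.3 of that paper observe that the usual noisy-parity argument needs an evaluator, which a sampler does not supply. Its own lower bound embeds a pseudorandom function in a teacher of growing rank and checks a generated string with one membership query.

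This raises the question studied here: can generator hardness be proved when the reduction has no way to check a generated sample? Theorem 3 gives a method for doing so.

### 1.3 Relation to earlier distribution-learning hardness

Kearns et al. (1994) separate generators from evaluators. They prove generator hardness for general circuits and evaluator hardness for probabilistic automata. Mossel and Roch (2006) give the related noisy-parity construction for hidden Markov models.

Diakonikolas et al. (2017) use hidden-direction Gaussian mixtures for statistical-query lower bounds. Bruna et al. (2021) and Gupte et al. (2022) prove lattice-based hardness of density estimation for such mixtures. Song (2024) and Chewi et al. (2025) treat score estimation. Our Gaussian encoding follows the method of Gupte et al. The new conclusion is that it also defeats arbitrary generators.

Risteski and Vuong (2026) prove hardness of learning to sample from Ising models, together with a dichotomy between memorization and atypical output. Their targets remain hard when the parameters are supplied, whereas ours then become easy. Kalavasis et al. (2026) study learning to sample in a model of language generation. Sample amplification (Axelrod et al., 2020) is a related statistical task, for which Bansal et al. (2026) give sample lower bounds on noiseless parities.

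Several ingredients have established sources. Blum et al. (2003) eliminate coordinates by adding equations, and Lyubashevsky (2005) and Regev (2009) create fresh equations in the same way. Those operations increase the noise at each use. Our lift resembles the split-and-mix protocol of Ishai et al. (2006). Lemma 8 uses the variance calculation for U-statistics (Hoeffding, 1948). Lemma 12 is a known type of direct-product theorem (Bellare et al., 1997; Canetti et al., 2005), proved with the entropy argument of Raz (1998). The minimax step after it is in the style of Impagliazzo (1995).

## 2 Model and preliminary facts

Suppose an algorithm returns a standalone sampler with TV error at most $a$, except with probability $\delta$. Running the sampler once gives a learner with $\operatorname{err}\le1-(1-a)(1-\delta)$, by convexity. Our lower bounds therefore cover such algorithms.

Real vectors are accessed to polynomially many bits. The reductions use a real output only after rounding it to a grid. Their uniform and Gaussian random choices can be implemented with exponentially small total error, which we suppress. All estimates are for sufficiently large security parameter $n$.

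We treat two settings together.

- In the *LWE setting*, $q$ is the least prime at least $n^{10}$, and $\mathcal S_d=\{s\in\{\pm1\}^d:s_d=1\}$.
- In the *LPN setting*, $q=2$ and $\mathcal S_d=\{s\in\mathbb F_2^d:s_d=1\}$.

For $s\in\mathcal S_d$ and a law $\chi$ on $\mathbb F_q$, define
$$P_{s,\chi}(a)=q^{1-d}\chi(\langle a,s\rangle),\qquad a\in\mathbb F_q^d .$$
We call $\langle a,s\rangle$ the *noise* of $a$ and call its first $d-1$ coordinates *free*. Under $P_{s,\chi}$ the free coordinates are uniform and independent of the noise. Uniform $\chi$ gives the uniform law on $\mathbb F_q^d$.

Write $\psi(x)=\exp(2\pi ix/q)$ and $c(\chi)=\mathbb E_{e\sim\chi}\cos(2\pi e/q)$. For $x\in\mathbb F_q$, let $|x|$ be the least absolute value of an integer representative. The *weight* of a vector is its number of nonzero entries.

Let $\chi^\star$ be the discrete Gaussian of width $q/10$ modulo $q$ in the LWE setting, and a Bernoulli law of any fixed rate in $(0,1/2)$ in the LPN setting. In both cases $c(\chi^\star)\ge a_0$ for a constant $a_0>0$.

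**Assumption (LWE, respectively LPN).** For uniform $s\in\mathcal S_n$, polynomial-size circuits have negligible advantage in distinguishing independent samples of $P_{s,\chi^\star}$ from independent uniform vectors.

The restriction to sign secrets is standard (Brakerski et al., 2013; Micciancio, 2018). Micciancio reduces decisional LWE with uniform secrets in dimension $\Theta(n/\log n)$ to this problem, keeping the modulus and losing a factor $O(\sqrt n)$ in noise width. By Regev (2009), our assumption thus holds if polynomial-size quantum circuits cannot approximate the shortest independent vectors problem within polynomial factors.

Fix the parameters
$$N=qn^7,\qquad D=N+n,\qquad \theta=D^{-6},\qquad \varepsilon=D^{-7}.$$
Let $\mathcal X$ be the set of laws $\chi$ with $|q\chi(e)-1|\le\theta$ for every $e$. For $x\in\mathbb F_q^D$, let $\bar x$ denote its first $N$ coordinates. Call $r\in\mathbb F_q^N$ *small* if $\sum_i|r_i|^2\le qN/10^4$. Let $\Lambda$ be the set of scalar multiples of small vectors.

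**Lemma 5 (Small vectors are rare).** *$|\Lambda|\le|\Lambda+\Lambda|\le q^2(0.7q)^N$.*

*Proof.* Put $t=100\pi/q$. The number of small vectors is at most
$$\exp(tqN/10^4)\Big(\sum_{j\in\mathbb Z}\exp(-tj^2)\Big)^N\le\big[\exp(\pi/100)(1+\sqrt q/10)\big]^N\le(0.7q)^{N/2},$$
using $q\ge2$. Multiply by $q$ and square. The first inequality holds because $0\in\Lambda$. ∎

**Definition 6 (Forger).** A vector $y\in\mathbb F_q^D$ is *trivial* for $x_1,\dots,x_m$ if $\bar y-\sum_jw_j\bar x_j\in\Lambda$ for some $w$ of weight at most two. A *$\kappa$-forger* is a distribution over circuits with the following property. For every $u\in\mathcal S_D$ and $\chi\in\mathcal X$, given $m$ independent samples of $P_{u,\chi}$, it outputs $y$ with
$$\Pr\{y\text{ is trivial}\}\le\varepsilon,\qquad \mathrm{TV}\big(\operatorname{Law}\langle y,u\rangle,\ \chi*\kappa\big)\le\varepsilon .$$
Both probabilities include the randomness of the samples.

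Triviality is decidable in polynomial time by enumerating $w$ and the scalar. If $\bar y$ is uniform, Lemma 5 gives, for any fixed inputs,
$$\Pr\{y\text{ is trivial}\}\le m^2q^4\,0.7^N. \tag{1}$$

## 3 Hiding the training sample by a random lift

Fix a polynomial-size forger using $m$ samples, and set
$$V=nmq/\varepsilon,\qquad M=V^{20},\qquad k=4n^2,\qquad K=12n^3,\qquad \eta=2^{-n^4}.$$
Then $mMq\le2^n$ for large $n$. In this section $2\le d\le n$ and $s\in\mathcal S_d$ are fixed. A *pool* is a list of $mM$ vectors in $\mathbb F_q^d$, called rows, divided into $m$ blocks of size $M$.

### 3.1 One trial

A *trial* on a pool has four steps. None of them uses $s$.

1. Choose one row $a_j$ uniformly from each block $j$, independently. Let $S$ be the tuple of chosen positions.
2. Draw independent $b_1,\dots,b_{D-d}\in\mathbb F_q^d$. They are uniform signed coordinate vectors in the LWE setting and uniform vectors in the LPN setting. Define the surjection
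$$\pi(x)=\sum_{i\le D-d}x_ib_i+(x_{D-d+1},\dots,x_D).$$
3. Draw each $x_j$ uniformly from $\pi^{-1}(a_j)$ and run the forger on $x_1,\dots,x_m$. If its answer is trivial, replace it by a uniform vector. Call the result $y$.
4. Output $\pi(y)$.

The lifted secret is $u=(\langle b_1,s\rangle,\dots,\langle b_{D-d},s\rangle,s)\in\mathcal S_D$. It satisfies $\langle\pi(x),s\rangle=\langle x,u\rangle$, so neither lifting nor projecting changes the noise.

**Lemma 7 (Randomness left in the lift).** *Fix $u$ and $y_0,\dots,y_h\in\mathbb F_q^D$ with $h\le K$. Suppose $\sum_{j=0}^hc_j\bar y_j$ is not small whenever $(c_1,\dots,c_h)\ne0$. Conditional on $u$, the tuple $(\pi(y_0),\dots,\pi(y_h))$ is within TV $\eta$ of $(\pi(y_0),U_1,\dots,U_h)$. Here the $U_j$ are independent of each other and of $\pi$, and $U_j$ is uniform among vectors with noise $\langle y_j,u\rangle$.*

*Proof.* Given $u$, the $b_i$ remain independent. We first find a spanning set of vectors $v$ for $s^\perp$ such that, for all $z\in\mathbb F_q^d$,
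$$\big|\mathbb E[\psi(\langle b_i,z\rangle)\mid u]\big|\le\exp\big(-|\langle v,z\rangle|^2/(nq^2)\big). \tag{2}$$
For LPN, the expectation vanishes unless $z\in\operatorname{span}(s)$, so every $v\in s^\perp$ works.

For LWE, $b_i=u_is_l\mathbf e_l$ with $l$ uniform in $\{1,\dots,d\}$. Take the vectors $v=s_l\mathbf e_l-\mathbf e_d$ for $l<d$. Pairing the terms $l$ and $d$ bounds the left side by
$$\frac{d-2+2\cos(\pi|\langle v,z\rangle|/q)}d\le1-\frac{8|\langle v,z\rangle|^2}{dq^2}.$$
We used $\cos(\pi x)\le1-4x^2$ on $[0,1/2]$. This proves (2).

Now compare Fourier coefficients at $(t_0,\dots,t_h)$. They agree if $t_1,\dots,t_h\in\operatorname{span}(s)$. Otherwise the second law has coefficient zero. Choose $v$ from the spanning set so that the numbers $c_j=\langle v,t_j\rangle$ satisfy $(c_1,\dots,c_h)\ne0$. Apply (2) with $z=\sum_jy_{j,i}t_j$ for each $i\le N$. Since $\sum_jc_j\bar y_j$ is not small, the first law has coefficient of modulus at most
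$$\exp\big(-N/(10^4nq)\big)=\exp(-n^6/10^4).$$
There are at most $q^{d(K+1)}\le2^{13n^5}$ coefficients. Parseval's identity and Cauchy–Schwarz give the claim. ∎

### 3.2 A trial forgets its pool

Call a trial *derived* if $\bar y-\sum_jw_j\bar x_j\in\Lambda$ for some $w$ of weight between $3$ and $k$. Choose the first such $w$ in a fixed order. For other trials put $w=0$. In both cases set $b=\pi(y-\sum_jw_jx_j)$, so that the output is
$$\sum_jw_ja_j+b. \tag{3}$$
The *record* of the trial is $(w,b)$, where $w$ is regarded as a vector indexed by pool positions through $S$. Records are used only in the analysis.

Define an *ideal record* as follows. Choose $S$ as before. Run a *reference trial*, in which the selected rows are replaced by independent uniform vectors with the same noise values. If this trial is derived, keep its record. Otherwise use $(0,U)$, where $U$ is a *fresh* uniform vector with noise $\langle y,u\rangle$.

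The law $\rho^*$ of the ideal record depends on the pool only through its noise values. An *ideal trial* applies (3) to the actual pool with an ideal record. Its output has noise $\langle y,u\rangle$.

**Lemma 8 (Records are nearly independent of the pool).** *Let $A$ be a random pool with fixed noise values. Suppose any $2m$ rows are independent and uniform subject to those values. If $\rho_A$ is the law of a trial's record given $A$, then*
$$\mathbb E_A\,\mathrm{TV}(\rho_A,\rho^*)\le2^{-n^2}.$$

*Proof.* First fix $S$ and average over $A$. The trial then has the law of the reference trial. Given $\pi$, the $x_j$ are independent and uniform on hyperplanes determined by $u$ and the noise values. Hence, given the *view* $(u,x_1,\dots,x_m,y)$, the map $\pi$ still has its conditional law given $u$.

Call the view *regular* if $y$ is nontrivial and $\sum_jc_j\bar x_j\notin\Lambda+\Lambda$ for every nonzero $c$ of weight at most $K$. The $\bar x_j$ are independent and uniform. By Lemma 5 and (1), an irregular view has probability at most
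$$(mq)^Kq^2\,0.7^N+m^2q^4\,0.7^N\le\eta .$$

Fix a regular view and $J\subseteq\{1,\dots,m\}$. Write $a_J$ for the corresponding selected rows.

Suppose the view is derived and $|J|\le K$. Apply Lemma 7 with $y_0=y-\sum_jw_jx_j$, followed by the $x_j$ for $j\in J$. Its hypothesis holds because $\bar y_0\in\Lambda$, so a violation would put a nonzero combination of these $\bar x_j$ in $\Lambda+\Lambda$. Thus, up to TV $\eta$, the rows $a_J$ have their unconditional law and are independent of $b$.

Suppose instead that the view is not derived and $|J|\le k$. Apply Lemma 7 with $y_0=0$, followed by $y$ and the $x_j$ for $j\in J$. A small combination involving $y$ would make $y$ trivial or the trial derived. One not involving $y$ would contradict regularity. Thus, up to TV $\eta$, the vector $b$ is fresh and independent of $a_J$, which has its unconditional law.

Fix a possible record $r=(w,b)$. Put $h=K$ if $w\neq0$ and $h=k$ otherwise. Define
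$$g_S(A)=\Pr\{\text{record}=r\mid S,A\}-\Pr\{\text{ideal record}=r\mid S\}.$$
This function depends only on the rows at $S$, and $|g_S|\le1$. Averaging the two cases over views gives
$$\mathbb E\big|\mathbb E[g_S\mid a_J]\big|\le4\eta\qquad(|J|\le h).$$

Let $S,S'$ be independent, and let $J$ be the set of blocks where they agree. By $2m$-wise independence, $g_S$ and $g_{S'}$ are independent given $a_J$. Therefore $\mathbb E_A[g_Sg_{S'}]\le4\eta$ when $|J|\le h$. Also $\Pr\{|J|>h\}\le(m/M)^{h+1}\le2^{-h-1}$. Consequently
$$\mathbb E_A|\rho_A(r)-\rho^*(r)|\le\big(\mathbb E_A(\mathbb E_Sg_S)^2\big)^{1/2}\le(4\eta+2^{-h-1})^{1/2}\le2^{-h/2}.$$
There are at most $2^{n^2}$ records with $w=0$ and at most $(mMq)^kq^d\le2^{4n^3+n^2}$ others. The sum over records is at most $2\cdot2^{-n^2}$. Dividing by two proves the lemma. ∎

## 4 Eliminating the secret by retraining

Put $\lambda=\theta/(2q)$ and $L=2qmM$.

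> **Algorithm 1** Distinguishing noisy equations from uniform vectors
>
> **Input:** $mM$ vectors in $\mathbb F_q^n$ and a forger
>
> 1. Keep each vector with probability $\lambda$, and otherwise replace it by a uniform vector. This is pool $0$.
> 2. For $r=0,\dots,n-2$, run $L$ independent trials on pool $r$. Keep the first $mM$ outputs whose first coordinate is zero, and delete that coordinate. This is pool $r+1$. Abort and reject if there are too few.
> 3. The rows of pool $n-1$ are scalars. Accept if the average of $\cos(2\pi a/q)$ over its first block exceeds $a_0\lambda/4$.

Suppose the inputs are independent samples of $P_{s,\chi}$, where $\chi$ is either $\chi^\star$ or uniform. Pool $0$ has noise law $\chi_0=\lambda\chi+(1-\lambda)\mathrm{Unif}$, and $|q\chi_0(e)-1|\le\theta/2$ for all $e$. The secret of pool $r$ consists of the last $d=n-r$ coordinates of $s$.

We analyze the *ideal process*, which uses ideal trials throughout, and then compare it with Algorithm 1. Every trial might be derived, so the rows need not be fully independent. To detect short dependencies, give each row a *tag* in $\mathbb F_q$. Initial rows and fresh vectors receive independent uniform tags. A derived output receives the combination of tags with coefficients $w$.

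### 4.1 Balance is preserved

Describe a tagged row by $(e,v)$, where $e$ is its noise and $v\in\mathbb F_q^d$ lists its free coordinates followed by its tag. Set
$$\gamma=V^{-8},\qquad\beta=(4q\gamma)^3 .$$
A tagged pool is *$\chi$-balanced* if, in every block and for all $e_0\in\mathbb F_q$ and $t\in\mathbb F_q^d$,
$$\Big|\frac1M\sum_{(e,v)\text{ in the block}}\mathbf 1\{e=e_0\}\,\psi(\langle t,v\rangle)-\chi(e_0)\mathbf 1\{t=0\}\Big|\le\gamma. \tag{4}$$

**Lemma 9 (Balance).** *Given a $\chi$-balanced pool with $\chi\in\mathcal X$, the output $(e',v')$ of an ideal trial satisfies*
$$\mathrm{TV}(\operatorname{Law}(e'),\chi*\kappa)\le3\varepsilon,\qquad\big|\mathbb E[\psi(\langle t,v'\rangle)\mid e']\big|\le\beta\quad(t\ne0). \tag{5}$$
*Except with probability $\exp(-V^3)$, the ideal process does not abort, and every pool $r$ is $\chi_r$-balanced for some $\chi_r\in\mathcal X$ with $\mathrm{TV}(\chi_r,\chi_0*\kappa^{*r})\le3r\varepsilon$.*

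*Proof.* Each block's empirical noise law is within TV $q\gamma$ of $\chi$. Given $\pi$, the forger's input in the reference trial is therefore within $mq\gamma\le\varepsilon$ of $P_{u,\chi}^{\otimes m}$. The forger's noise error and the replacement of trivial answers each cost a further $\varepsilon$. This proves the first bound.

For the second, condition on the selected noise values and the entire reference trial. These determine $e'$ and reveal nothing more about $S$. If the trial is not derived, $v'$ is uniform. Otherwise $v'$ is a constant plus $\sum_jw_jv_j$. The selected rows are still independent, each uniform among the rows of its block with a prescribed noise value. Each such class occupies at least a $1/(4q)$ fraction of its block. By (4), every $j$ with $w_j\ne0$ contributes a Fourier factor of modulus at most $4q\gamma$. There are at least three such indices, which proves (5).

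Let $\chi'=\operatorname{Law}(e')$. Expand $\mathbf 1\{v_1'=0\}=q^{-1}\sum_{z}\psi(zv'_1)$ and use (5). The probability that $v_1'=0$ is within $\beta$ of $1/q$. Conditional on this event, each statistic in (4) for the shortened row has expectation within $4q\beta\le\gamma/2$ of $\chi'(e_0)\mathbf 1\{t=0\}$.

Extend the trials to an infinite sequence. The first $mM$ retained outputs are then independent with this conditional law. By Hoeffding's inequality, they fail to be $\chi'$-balanced with probability at most
$$4mq^{n+1}\exp(-M\gamma^2/16)=4mq^{n+1}\exp(-V^4/16).$$
A Chernoff bound shows that they need more than $L$ trials with probability at most $\exp(-M/12)$. The same Hoeffding bound applies to pool $0$.

Take $\chi_{r+1}=\chi'$. Convolution contracts TV, so induction gives the bound $3r\varepsilon$. It also contracts the maximum deviation from uniform, so
$$|q\chi_r(e)-1|\le\theta/2+3nq\varepsilon\le\theta .$$
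Thus $\chi_r\in\mathcal X$ and the induction continues. Summing the failure probabilities over the rounds completes the proof. ∎

### 4.2 Short dependencies do not arise

Call the initial rows and the fresh vectors *primitive*. Let $\mathcal F_r$ be the following information about the first $r$ rounds:

- all ideal records, showing only the noise of each fresh vector;
- the initial noise values;
- the values of all primitive vectors in the $r$ eliminated coordinates.

The law of each record depends only on noise values, and selection uses only eliminated coordinates. Hence $\mathcal F_r$ determines the noise values of pool $r$ and whether the process has aborted. Given $\mathcal F_r$, the surviving free coordinates and the tags of the primitive vectors are independent and uniform.

By (3), each row has an $\mathcal F_r$-measurable *form*: a linear form in the primitive vectors. Each free coordinate of the row is this form evaluated in that coordinate, plus an $\mathcal F_r$-measurable constant. Its tag is the same form evaluated on the tags. If every $2m$ forms are linearly independent, pool $r$ satisfies the hypothesis of Lemma 8 conditional on $\mathcal F_r$.

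**Lemma 10 (Limited independence).** *For each $r$, the probability that pool $r$ is reached and some $2m$ of its forms are linearly dependent is $O(n^{-2})$.*

*Proof.* Pool $0$ has independent forms. For $r\ge1$, fix $h\le2m$ of the $L$ trials on pool $r-1$ and nonzero coefficients $c_1,\dots,c_h$. Let $\xi_1,\dots,\xi_h$ be their output tags. Given $\mathcal F_r$, the expectation of $\psi(\sum_ic_i\xi_i)$ is one if the corresponding combination of forms vanishes, and zero otherwise. The probability of this dependency is therefore
$$\mathbb E\Big[\mathbf 1\{\text{pool }r-1\text{ is reached}\}\prod_{i=1}^h\psi(c_i\xi_i)\Big].$$
Condition instead on the tagged pool $r-1$. The trials are then independent, so Lemma 9 bounds this expression by $\beta^h+\exp(-V^3)$.

There are at most $(Lq)^h$ choices of trials and coefficients. Since $V\ge nmq^2$,
$$Lq\beta=128q^5mV^{-4}\le n^{-2},\qquad(Lq)^{2m}\le\exp(V^2).$$
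Summing over $1\le h\le2m$ proves the claim. ∎

*Proof of Theorem 3.* Without tags, the actual and ideal processes are Markov chains on pools with the same initial law. Their TV distance is at most the sum, over rounds, of the expected distance between their transitions from the ideal pool. By Lemmas 8 and 10, this sum is at most
$$n\big(O(n^{-2})+L2^{-n^2}\big)=o(1).$$

The final secret is $(1)$, so the final rows are their own noise values. On the event in Lemma 9, the average in step 3 is within $6n\varepsilon+q\gamma\le7n\varepsilon=o(\lambda)$ of
$$c(\chi_0*\kappa^{*(n-1)})=\lambda\,c(\chi)\,c(\kappa)^{n-1}.$$
The equality uses the symmetry of $\kappa$. This quantity is zero for uniform $\chi$ and at least $a_0\lambda/2$ for $\chi=\chi^\star$.

Algorithm 1 thus has advantage $1-o(1)$. It runs in polynomial time and makes polynomially many calls to the forger. Fixing its random choices, including the forger circuits, gives a polynomial-size distinguisher. ∎

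## 5 From noisy equations to Gaussian targets

We now work in the LWE setting. Let $\varphi_t$ denote the centered Gaussian density with covariance $tI$, in the dimension of its argument.

To *encode* $x\in\mathbb F_q^D$, draw $g\sim\mathcal N(0,nI)$. Then draw $z$ from the coset $(x+g)/q+\mathbb Z^D$ with probability proportional to $\varphi_n(z)$. To *decode* $z\in\mathbb R^D$, round $qz$ to the nearest integer vector and reduce modulo $q$.

Encoding followed by decoding adds the rounded vector $\lfloor g\rceil$. It therefore maps $P_{u,\chi}$ to $P_{u,\chi*\kappa}$, where $\kappa$ is the law of $\sum_i\lfloor g_i\rceil$ modulo $q$. Because $u$ is a sign vector, $\kappa$ does not depend on $u$. The integer sum is symmetric with variance at most $3nD$, so
$$c(\kappa)\ge1-6\pi^2nD/q^2\ge1-120/n^2\ge1-1/(2n).$$
This is why the lift must keep the secret short. A general secret would amplify the rounding error until it hid the noise law.

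Put $\tau=nD/q^2$ and define
$$h_\chi(t)=\sum_{\ell\in\mathbb Z}\chi(\ell\bmod q)\,\varphi_\tau(t-\ell/q),\qquad G_{u,\chi}(z)\propto\varphi_n(z)\,h_\chi(\langle z,u\rangle).$$

**Lemma 11 (The encoded law).** *For every $u\in\mathcal S_D$ and $\chi\in\mathcal X$:*

*(a) The encoding of $P_{u,\chi}$ is within TV $\exp(-n)$ of $G_{u,\chi}$.*

*(b) $G_{u,\chi}$ is within TV $\exp(-n)$ of a mixture of at most $D^2$ Gaussians, with collinear means and a common covariance of condition number $1+q^2$.*

*(c) If $z\sim G_{u,\chi}$, then the law of $z/\sqrt n$ belongs to $\mathcal L_D$.*

*Proof.* Write $\hat\chi(j)=\mathbb E_{e\sim\chi}\psi(-je)$. The function $h_\chi$ is the density of $e/q+\mathcal N(0,\tau)$ modulo one, so
$$h_\chi(t)=\sum_{j\in\mathbb Z}\hat\chi(j)\exp(-2\pi^2\tau j^2)\exp(2\pi ijt). \tag{6}$$

(a) Let $F$ be the density of $(x+g)/q$ modulo $\mathbb Z^D$. Its Fourier coefficient at $p\in\mathbb Z^D$ equals $\hat\chi(j)\exp(-2\pi^2n\|p\|^2/q^2)$ if $p\equiv ju\pmod q$, and vanishes if there is no such $j$. The frequencies $p=ju$ contribute exactly $h_\chi(\langle z,u\rangle)$.

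Every other contributing frequency has the form $ju+qp'$ with $|j|<q/2$ and $p'\ne0$. Their total contribution is at most
$$q\Big[\Big(1+2\sum_{l\ge1}\exp\big(-2\pi^2n(l-\tfrac12)^2\big)\Big)^D-1\Big]\le\exp(-2n).$$
The encoded density is $\varphi_n(z)F(z)/\sum_p\varphi_n(z+p)$. By Poisson summation, the denominator is within $\exp(-2n)$ of one. This proves (a).

(b) Each product $\varphi_n(z)\varphi_\tau(\langle z,u\rangle-\ell/q)$ is a multiple of a Gaussian density. Its covariance is $(I/n+uu^\top/\tau)^{-1}$, its mean is a multiple of $u$, and its total mass is $\varphi_{nD+\tau}(\ell/q)$. The condition number is $1+nD/\tau=1+q^2$. Since $\chi$ is nearly uniform, discarding the indices $|\ell|>D^2/3$ loses mass $\exp(-\Omega(D))$.

(c) For $0<|j|<q/2$ we have $|\hat\chi(j)|\le\theta$. The terms of (6) with $|j|>q/2$, and their first two derivatives, have exponentially small sum. Hence $|h_\chi-1|$, $|h_\chi'|$, and $|h_\chi''|$ are at most $10q^3\theta$. It follows that $|(\log h_\chi)''|\le30q^3\theta$.

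After rescaling, the coordinate along $u/\sqrt D$ has potential
$$f(t)=t^2/2-\log h_\chi(\sqrt{nD}\,t),\qquad|f''-1|\le30nDq^3\theta\le1/D .$$
The orthogonal coordinates are independent standard Gaussians. ∎

*Proof of Theorem 2.* We may assume $\zeta\le1$. Suppose a learner has error below $T^{-\zeta}$ on all the stated mixtures for infinitely many $T$. For each such $T$, take the largest $n$ with $D^8\le T^\zeta$. Then $T$ is polynomial in $n$.

Given samples of $P_{u,\chi}$, encode them and append $T-D$ independent $\mathcal N(0,n)$ coordinates. Run the learner and decode the first $D$ coordinates of its output.

By Lemma 11(a,b), the training set is exponentially close to a sample from a mixture covered by the guarantee. Decoding a fresh point of that mixture gives $P_{u,\chi*\kappa}$ up to exponentially small error. By (1), the result is trivial with exponentially small probability, whatever the training set is. Substituting the learner's output costs at most $T^{-\zeta}\le\varepsilon/D$ on average. We have built a $\kappa$-forger, and Theorem 3 contradicts LWE. ∎

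## 6 Hardness for every inverse-polynomial overlap

The class $\mathcal L_T$ is closed under products. We use this to turn a very weak learner into a forger. The learner is run on many instances at once, and the reduction knows the secrets of all but one.

An *instance* consists of a public input and a private circuit that checks answers.

**Lemma 12 (Direct products).** *Let $I_1,\dots,I_R$ be independent instances with a common law, where $R$ is even. Suppose a randomized circuit, given their public inputs, answers all of them correctly with probability at least $\omega$. Let $0<\alpha<1$ and $R\ge2\alpha^{-2}\log(1/\omega)$. Then some circuit answers one instance correctly with probability at least $1-4\alpha$. Its size is polynomial in $R$, $1/\alpha$, $1/\omega$, and the sizes of the given circuits.*

*Proof.* Permute the instances randomly before the call and undo the permutation afterward, so the positions are exchangeable. Let $E_i$ be the event that answers $i+1,\dots,R$ are correct. Since $\Pr(E_R)=1$ and $\Pr(E_{R/2})\ge\omega$, some $i>R/2$ satisfies
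$$\Pr(E_{i-1}\mid E_i)\ge\omega^{2/R}\ge1-\alpha .$$

Conditioning on $E_i$ changes the law of $(I_1,\dots,I_i)$ by relative entropy at most $\log(1/\omega)$. Relative entropy from a product law is superadditive. By exchangeability, the conditional law of $I_i$ is therefore at relative entropy at most $\alpha^2$ from its original law. Pinsker's inequality bounds their TV distance by $\alpha$.

Place the given instance at position $i$. Resample the other instances and the coins until $E_i$ occurs, making at most $\lceil1/(\alpha^2\omega)\rceil$ attempts. Return answer $i$.

First suppose the given instance has the conditional law. Without the cap, the error probability is $1-\Pr(E_{i-1}\mid E_i)\le\alpha$. The event $\Pr(E_i\mid I_i)<\alpha\omega$ has conditional probability at most $\alpha$. Outside it, all attempts fail with probability at most $\exp(-1/\alpha)\le\alpha$. Returning to the original law costs a further $\alpha$. Finally, fix the best coins and auxiliary instances, together with their checking circuits. ∎

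*Proof of Theorem 1.* Suppose a learner has error below $1-T^{-c}$ on all of $\mathcal L_T$ for infinitely many $T$. Put $R=2D^{16}$, and for each such $T$ take the largest $n$ with $R^2D\le T$. Again $T$ is polynomial in $n$. Let the learner use $m_0$ samples, and put $m=Rm_0$.

An instance with parameters $(u,\chi)\in\mathcal S_D\times\mathcal X$ has as public input $m$ independent samples of $P_{u,\chi}$. An answer is a list $y_1,\dots,y_R$. The checker stores $u$ and a rational law within TV $\varepsilon/8$ of $\chi*\kappa$. It accepts if both of the following hold:

- no $y_l$ is trivial for the $m$ samples;
- the empirical law of the $\langle y_l,u\rangle$ is within TV $3\varepsilon/8$ of the stored law.

For any fixed public input, independent draws from $P_{u,\chi*\kappa}$ are rejected with probability at most
$$Rm^2q^4\,0.7^N+2^q\exp(-R\varepsilon^2/8)\le\exp(-n). \tag{7}$$
This follows from (1) and from Hoeffding's inequality for each subset of $\mathbb F_q$.

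Take $R$ instances, with arbitrary parameters $(u_i,\chi_i)$. Encode their samples, divide by $\sqrt n$, and arrange them into $m_0$ long vectors, each containing $R$ samples from every instance. Append standard Gaussian coordinates to reach dimension $T$. By Lemma 11(a), this training set is exponentially close to $m_0$ samples from the rescaled and padded product
$$P=\bigotimes_{i=1}^RG_{u_i,\chi_i}^{\otimes R}.$$
Lemma 11(c) gives $P\in\mathcal L_T$.

Run the learner, undo the scaling, and decode the $R^2$ blocks of its output. By (7), a fresh point of $P$ would answer all instances correctly except with exponentially small probability. The learner's output therefore does so with probability at least $\omega=T^{-c}/2$.

Now draw the parameters independently from any finitely supported prior, and apply Lemma 12 with $\alpha=\varepsilon/8$. Its condition on $R$ holds because $\log(1/\omega)=O(\log n)$. We obtain a circuit that answers one instance correctly with probability at least $1-\varepsilon/2$. Its size has a polynomial bound independent of the prior.

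There are finitely many circuits of that size. The minimax theorem gives a distribution over them that succeeds with probability at least $1-\varepsilon/2$ for every $(u,\chi)$. Run this random circuit and return a uniformly chosen $y_l$. The result is trivial with probability at most $\varepsilon/2$. On success the empirical noise law is within $\varepsilon/2$ of $\chi*\kappa$, so the output noise law is within $\varepsilon$. This is a $\kappa$-forger, and Theorem 3 contradicts LWE. ∎

*Proof of Corollary 4.* Repeat the preceding proof with $q=2$, no encoding, $\kappa$ the point mass at zero, and fair bits as padding. It remains to check that a concatenation of independent blocks $P_{u,\chi}$ lies in the stated class.

Every bit is fair except the last bit of a block, whose conditional probability is within $\theta/2$ of $1/2$. Its logit is a constant times the sign of a parity of the earlier bits in that block.

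At any cut, this sign factors into a history sign and a future sign for the current block. The logits of later blocks do not depend on the history. Every column of the logit matrix is thus a multiple of the history-sign vector or of the all-ones vector. The rank is at most two. ∎

## 7 Consequences and remaining questions

Theorems 1 and 2 place no restriction on the training objective or the architecture. They apply equally to diffusion models, adversarial generators, flows, and models that generate directly from examples in their context. Theorem 1 shows that, under LWE, strong log-concavity, near-perfect conditioning, and a short description together do not make a distribution efficiently learnable by any of them.

Corollary 4 complements the fixed-rank theorem of Mausberg (2026). With chosen prefixes, rank-two teachers can be learned to any inverse-polynomial error. With independent samples and the same output requirement, LPN rules out even an inverse-polynomial overlap.

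The reduction for Theorem 2 is uniform. Nonuniformity enters Theorem 1 and Corollary 4 through the argument of Section 6. The polynomial exponents are large and have not been optimized.

Three questions remain open here. First, we do not prove constant-error hardness for Gaussian mixtures, because the product in Section 6 has exponentially many components. Second, the noise law may drift during retraining, so the proof does not cover a learner promised to work for just one known noise law. Third, our mixtures have a thin hidden direction, and the argument gives no lower bound for spherical components.

## References

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

N. Bansal, M. C. Caro, and G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

M. Bellare, R. Impagliazzo, and M. Naor. Does parallel repetition lower the error in computationally sound protocols? *FOCS*, 1997.

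A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

R. Canetti, S. Halevi, and M. Steiner. Hardness amplification of weakly verifiable puzzles. *TCC*, 2005.

S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

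A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

A. Kalavasis, S. Li, and M. Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. *RANDOM*, 2005.

S. Mausberg. Learning low-logit-rank distributions. Preprint, 2026.

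D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.
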